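# Gap-Tries: Deterministic, Uniquely Represented Data Structures for Strings

Claude

*Autonomous unpublished manuscript*

**Abstract.** The zip-tries of Eppstein, Gila, Goodrich, and Kitagawa store two kinds of metadata. Longest common prefix (LCP) lengths make comparisons fast, and random ranks give the tree a balanced shape that does not depend on its history. We ask whether the LCP lengths can do both jobs, and we show that they can.

We introduce the *gap-trie*, a deterministic dictionary of $O(n)$ words for $n$ strings over a constant alphabet. It is determined by the set it stores, up to the addresses of its records. On a word RAM with $w$-bit words holding $\alpha$ characters each, it searches in $O(\ell/\alpha+\log n)$ worst-case time, where $\ell$ is the length of the longest prefix that the query shares with a stored string. Updates take an additional $O(\log^* w\cdot\log\min\{n,w\})$ worst-case time. This term is absorbed whenever $w\le 2^{\sqrt{\log n}}$, and in particular when $w=O(\log n)$. The known technique, deterministic coin tossing, instead multiplies the whole $\log n$ term by $\log^* w$.

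Our main tool is a B-tree, defined by LCP lengths alone, in which every update splits or merges at most one internal node. We also show that uniquely represented search trees of bounded degree and logarithmic height cannot avoid some dependence on $w$.

## 1 Introduction

The shape of a trie depends on the strings it holds and on nothing else. A data structure with this property is ***uniquely represented***. Its links reveal nothing about past operations [14, 19], and two parties holding the same set build the same structure without coordinating.

Tries can be slow, however. In the word RAM model, strings with a common prefix of length $\ell$ can be compared in $O(1+\ell/\alpha)$ time, whereas a Patricia trie [18] may branch at each of the $\ell$ characters. Balanced search trees annotated with LCP lengths [13] achieve $O(\ell/\alpha+\log n)$ time, but the usual balancing rules make their shape depend on the order of updates.

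The zip-trie [8] obtains both properties by annotating a zip tree [12, 24], whose shape is determined by the keys and their random ranks. Its time bound holds with high probability, provided that the operations are chosen independently of the ranks. Its representation is unique only once the ranks are fixed.

There is good reason to suspect that this randomness is needed. Snyder [22] and Andersson and Ottmann [2] proved polynomial lower bounds for dictionaries whose representation depends only on the number and relative order of the keys. One can escape these bounds by inspecting the bits of the keys, using the deterministic coin tossing of Cole and Vishkin [7] in the manner of Mehlhorn, Sundar, and Uhrig [17]. An update then rebuilds a neighborhood of iterated-logarithmic size on every level of the tree, so the resulting bound is superlogarithmic.

### Our Results.

We introduce the ***gap-trie***, whose shape is a function of the LCP lengths of consecutive keys. When $w\le 2^{\sqrt{\log n}}$, it matches the zip-trie's time bounds deterministically and in the worst case (Theorem 4.1). To our knowledge, it is the first deterministic, uniquely represented string dictionary to do so, even for $w=\Theta(\log n)$.

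| Structure | Update time | Guarantee | Uniquely represented |
|---|---|---|---|
| Patricia trie [18] | $O(1+\ell)$ | worst case | yes |
| Balanced tree with LCPs [8, 13] | $O(\ell/\alpha+\log n)$ | worst case | no |
| Zip-trie [8] | $O(\ell/\alpha+\log n)$ | w.h.p. | given the ranks |
| Coin tossing [1, 17], adapted to this setting | $O(\ell/\alpha+\log^* w\cdot\log n)$ | worst case | yes |
| Gap-trie | $O(\ell/\alpha+\log n+\log^* w\cdot\log\min\{n,w\})$ | worst case | yes |

The idea is to use coin tossing only inside the nodes of a B-tree, and to restructure only a constant number of those nodes per update. The obstacle is that splits cascade. Amortization cannot help, since repeatedly inserting and deleting one key makes a uniquely represented structure repeat the same work. Nor can we keep a list of postponed splits, since that list would record history.

We avoid cascades by promoting each separator in two stages. At one threshold, the separator enters the next level and splits a node, but it does not yet count toward further promotions. At a second threshold it begins to count, and by then it is already in place. A change that restructures the tree therefore does not propagate, and a change that propagates does not restructure the tree (Theorem 3.1).

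As for zip trees, our uniqueness guarantee concerns the linked structure and does not cover the addresses chosen by the memory allocator. Gap-tries also use more pointers per key than zip-tries, and we have not implemented them.

### Related Work.

Section 2 reviews the two earlier techniques that we use. Appendix A discusses other related work.

## 2 A Review of Bookend Searching and Coin Tossing

We assume that $w\ge\log n$ and that addition, shifts, bitwise operations, and finding the most significant bit take constant time. The alphabet has constant size, so $\alpha=\Theta(w)$. Keys are read-only, and their storage is not counted. We use one precomputed table of $O(1)$ words that depends only on $w$. Inside asymptotic bounds, logarithms are at least 1.

A data structure consists of records, each with $O(1)$ words and pointers. It is uniquely represented if the stored set determines the records, their contents, and their links, up to a renaming of addresses.

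### Gaps.

Let $S$ be a nonempty set of $n$ binary strings of length $k$. In symmetric order, the $n-1$ internal nodes of its Patricia trie alternate with the keys, so we call them ***gaps***. A gap $g$ represents the longest common prefix $z_g$ of the two keys beside it. Its ***depth*** is $|z_g|<k$.

We compare strings with $g$ through the separator $\hat g=z_g\tfrac12$, where the symbol $\tfrac12$ lies between 0 and 1. This separator falls between the two keys beside $g$. We also use sentinels $-\infty$ and $+\infty$, which have depth $-1$ and LCP length $-1$ with everything. The following property of binary tries is standard.

**Fact 2.1.** *For gaps $u<v$, their lowest common ancestor (LCA) is the unique shallowest gap in $[u,v]$, and its depth is $\operatorname{lcp}(\hat u,\hat v)$.*

A set of gaps is ***closed*** if it contains the LCA of any two of its members. Within a closed set, we can therefore find an LCA by examining members only.

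A sequence is ***admissible*** if each nonempty contiguous subsequence has a unique minimum. By Fact 2.1, the depths of a closed set form an admissible sequence, and this remains true if we prepend $-\infty$.

### Bookend Searching.

We compare strings by the method of [13, 16], called bookend searching in [8]. A search for $x$ maintains the closest separators found so far on either side of $x$, together with their LCP lengths with $x$.

Let $p$ be the bookend with the larger of these lengths, $\lambda$, and let $\hat g$ lie between the bookends. If $\operatorname{lcp}(p,\hat g)\ne\lambda$, then $\operatorname{lcp}(x,\hat g)$ is the smaller of the two numbers. Otherwise, we scan $x$ and $\hat g$ a word at a time from position $\max\{\lambda,0\}$. In either case, the next bit of $x$ tells us which bookend $\hat g$ replaces.

The value $\lambda$ never decreases, and each scan raises it to the position where the scan stops. This gives the following.

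**Fact 2.2.** *Suppose that the LCP lengths between each compared separator and the current bookends are available in constant time. Then $q$ comparisons take $O(q+\lambda/w)$ time, where $\lambda$ is the largest LCP length found, in bits.*

### Deterministic Coin Tossing.

The next lemma adapts the construction of [1, 17] to admissible sequences. We prove it in Appendix B.

**Lemma 2.3.** *Every admissible sequence of entries with labels in $\{-1,\dots,w^2\}$ can be assigned an ordered tree, depending only on the labels, with these properties.*

1. *The entries are its leaves, all at the same depth, and each internal node has between 2 and 12 children.*
2. *Inserting an entry, deleting an entry, splitting, and concatenating take $O(\log^* w\cdot\log m)$ worst-case time, provided that the sequences before and after are admissible and have length at most $m$.*
3. *Within this time, each node can maintain the minimum label below it and $O(1)$ other fields computable in constant time from its children.*

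We call these trees ***local trees***.

## 3 A B-Tree Whose Splits Do Not Cascade

In this section, $S$ is a nonempty set of $n$ strings of $k\ge2$ bits each. We define sets of gaps $P_t$ and $M_t$, the ***pivots*** and the ***marked pivots*** of level $t$.

Let $P_0=M_0$ be the set of all gaps. For a gap $v$, count the members of $M_t$ in its left subtree and in its right subtree of the Patricia trie, and let $m_t(v)$ be the smaller count. Set

$$
P_{t+1}=\{v: m_t(v)\ge k\},\qquad M_{t+1}=\{v: m_t(v)\ge k+1\}. \tag{1}
$$

The ***level-$t$ nodes*** are the intervals between consecutive members of $P_t\cup\{-\infty,+\infty\}$. Each level-0 node contains exactly one key. Let $h$ be the least $t\ge1$ for which $P_t$ is empty. We show below that the sets $P_t$ are nested, so the nodes of levels $0,\dots,h$ form a tree under containment. We call it the ***gap B-tree*** of $S$.

**Theorem 3.1.** *The gap B-tree has $O(n)$ nodes and height at most $1+\log_k n$. Each internal node has at most $(k+1)^4$ children, and each internal node other than the root has at least $k+1$. Inserting a key adds one leaf and splits at most one internal node, adding a new root if the root is split. Deleting a key reverses these changes.*

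### Balance.

**Lemma 3.2.** *All the sets $P_t$ and $M_t$ are closed, and $P_0=M_0\supseteq P_1\supseteq M_1\supseteq P_2\supseteq\cdots$.*

*Proof.* The set of all gaps is closed. Suppose that $m_t(u),m_t(v)\ge c$ and that the LCA of $u$ and $v$ is neither of them. Then it has $u$ in one subtree and $v$ in the other, so its own value of $m_t$ is at least $c$. Hence both sets in (1) are closed.

If $m_t(v)\ge1$, then $v$ is the LCA of two members of $M_t$, so $v\in M_t$. Thus $P_{t+1}\subseteq M_t$. The inclusion $M_{t+1}\subseteq P_{t+1}$ is immediate. ∎

**Lemma 3.3.** *If $P_{t+1}$ is nonempty, then every level-$(t+1)$ node has at least $k$ members of $M_t$ in its interior.*

*Proof.* Let the node be $(u,v)$, and assume by symmetry that $v$ is at least as deep as $u$. At most one endpoint is a sentinel, so $v\in P_{t+1}$. The gaps of the left subtree of $v$ immediately precede $v$ and are deeper than $v$. They therefore lie strictly between $u$ and $v$, and at least $k$ of them belong to $M_t$. ∎

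**Lemma 3.4.** *A run of consecutive gaps that contains no member of $M_{t+1}$ contains at most $K=k(k+1)$ members of $M_t$.*

*Proof.* Let $v$ be the shallowest gap of the run. By Fact 2.1, the parts of the run before and after $v$ lie in its left and right subtrees. Since $m_t(v)\le k$, one part has at most $k$ members of $M_t$. Discard that part and $v$, and repeat on the other part.

Each round discards at most $k+1$ members of $M_t$ and increases the minimum depth of the run. There are only $k$ possible depths. ∎

Lemma 3.3 gives the lower bound on the number of children. It also gives $|P_{t+1}|\le|P_t|/k$, from which the size and height bounds follow.

For the upper bound, Lemma 3.4 shows that a level-$(t+1)$ node has at most $K$ members of $M_t$ in its interior. If $t=0$, the node thus has at most $K+1$ children. If $t\ge1$, those members cut the interior into at most $K+1$ runs. By Lemma 3.4 again, each run has at most $K$ members of $M_{t-1}\supseteq P_t$. The node therefore has at most $(K+1)^2\le(k+1)^4$ children.

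### The Effect of an Update.

Let $S'=S\cup\{x\}$ with $x\notin S$, and use primes for quantities defined from $S'$. The trie of $S'$ has one new gap $g$, the parent of the leaf $x$.

One subtree of $g$ contains no gaps, and the ancestor relations among the old gaps are unchanged. We may therefore work entirely in the trie of $S'$. There, recurrence (1) produces the sets for $S$ if we start it from $M_0=M'_0\setminus\{g\}$.

**Lemma 3.5.** *Suppose that $M'_t=M_t\cup\{e\}$ with $e\notin M_t$. Then exactly one of the following holds.*

* *(a) $P_{t+1}$ and $M_{t+1}$ are both unchanged.*
* *(b) $P_{t+1}$ gains one gap $v$, and $M_{t+1}$ is unchanged.*
* *(c) $M_{t+1}$ gains one gap $v$, and $P_{t+1}$ is unchanged.*

*In cases (b) and (c), $v$ is the LCA of $e$ and $f$, where $f$ is either the $(k+1)$st member of $M_t$ before $e$ or the $(k+1)$st member after $e$.*

*Proof.* Each value $m_t(v)$ stays the same or increases by one. Call $v$ *critical* if this value increases to $k$ or to $k+1$. A critical gap joins only $P_{t+1}$ in the first case and only $M_{t+1}$ in the second. No other gap changes its membership.

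A critical gap $v$ is a proper ancestor of $e$. Its subtree on the side of $e$ has $k$ or $k+1$ members of $M'_t$, and its other subtree has at least $k$. Every proper ancestor of $v$ consequently has at least $2k>k+1$ members of $M'_t$ on the side of $e$, and so is not critical. Since the ancestors of $e$ form a path, at most one gap is critical.

To locate it, suppose by symmetry that $e$ is in the left subtree of $v$. We have $v\in M'_t$ by Lemma 3.2, and $v\ne e$. The members of $M_t$ after $e$ therefore begin with at most $k$ gaps of the left subtree, then $v$, then at least $k$ gaps of the right subtree. The $(k+1)$st of them is $v$ or lies in the right subtree of $v$. Either way, its LCA with $e$ is $v$. ∎

Apply Lemma 3.5 with $t=0$ and $e=g$, and continue upward while case (c) holds. Once case (a) or (b) occurs, $M_{t+1}$ is unchanged, and hence so are all the higher sets.

Thus $P_0$ gains $g$, and at most one other pivot set gains a gap. By Lemma 3.2, that gap was already a pivot of every lower level, so it splits just one node. This proves Theorem 3.1.

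## 4 Gap-Tries

We now turn the gap B-tree into a data structure.

**Theorem 4.1.** *In the model of Section 2, there is a deterministic, uniquely represented dictionary that stores $n$ strings using $O(n)$ words. Let $\ell$ be the largest LCP length between a string $x$ and a stored key. Membership, predecessor, successor, and prefix search on $x$ take $O(\ell/\alpha+\log n)$ worst-case time. Inserting or deleting $x$ takes*

$$
O\!\left(\ell/\alpha+\log n+\log^* w\cdot\log\min\{n,w\}\right)
$$

*worst-case time. The $m$ keys found by a prefix search can be listed in $O(m)$ additional time.*

**Corollary 4.2.** *If $\log^* w\cdot\log w=O(\log n)$, as holds when $w\le2^{\sqrt{\log n}}$, then updates also take $O(\ell/\alpha+\log n)$ worst-case time.*

We first handle keys of exactly $k=w^2$ bits, with a structure that we call a ***core***. We then assemble cores into a dictionary for keys of any length.

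### Representation.

A core has one record for each node of the gap B-tree, and the records of each level are doubly linked in order. The record of a level-$t$ node $(u,v)$ also stands for its left endpoint $u$ at that level. It stores the depth of $u$ and a ***mark*** bit saying whether $u\in M_t$. The sentinel is never marked. A level-0 record also points to its key.

The children of each B-tree node are the entries of a local tree, labeled by their depths. These labels are admissible because $P_t$ is closed. The root of the local tree hangs from the node's record.

Each local-tree node stores the minimum label and the number of marks among its own entries. These fields refer to one B-tree level only, and marks have no effect on the shape of a local tree. Finally, every record points to its parent and to the leftmost level-0 record below it. Through the latter pointer we can read $z_u$ for its left endpoint $u$, since $z_u$ is a prefix of the key to the right of $u$.

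All of this is determined by $S$ and occupies $O(n)$ words. The records form a single tree of degree at most 12. By Theorem 3.1, each local tree has height $O(\log\min\{n,k\})$, so the whole tree has height

$$
O\big((1+\log_k n)\cdot\log\min\{n,k\}\big)=O(\log n). \tag{2}
$$

### Search Operations.

**Lemma 4.3.** *Given a $k$-bit string $x$, a core finds a key $y$ that is equal or adjacent to $x$ in sorted order and maximizes $\lambda=\operatorname{lcp}(x,y)$, in $O(\lambda/w+\log n)$ time.*

*Proof.* Each record spans an interval $(u,v)$, which its children divide at up to 11 gaps. We descend from the root, choosing the child that contains $x$ by bookend comparisons with these gaps.

Inside a local tree whose entries have level $t$, the dividing gaps and the endpoints $u,v$ are all members of $P_t$ or sentinels. Since $P_t$ is closed, Fact 2.1 gives the LCP length of any two of them: it is the minimum of the depth of the right one and the labels of the children between them. This takes constant time, so Fact 2.2 applies.

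The descent ends at a level-0 node containing $x$, and we compare $x$ with its only key, $y$. Any other key $y'$ is separated from $x$ by $\hat g$ for some endpoint $g$ of this node. Since $z_g$ is a prefix of $y$,

$$
\operatorname{lcp}(x,y')\le\operatorname{lcp}(x,\hat g)\le\operatorname{lcp}(x,y).
$$

Every prefix matched during the descent is a prefix of a stored key, and so has length at most $\lambda$. The time bound follows from (2). ∎

### Update Operations.

The carries of Lemma 3.5 may pass through every level, so we must follow them without using coin tossing. Figure 1 gives the procedure.

```
procedure Toggle(t, e)
    flip the mark of e at level t and update the counts above it
        in its local tree
    for each direction in {left, right}
        f ← the (k+1)st marked level-t pivot from e in this direction
        if f exists
            v ← the shallowest level-t pivot between e and f, inclusive
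            if [m_t(v) ≥ k] ≠ [v is a pivot at level t+1]
                split or merge the level-(t+1) nodes at v; return
            if [m_t(v) ≥ k+1] ≠ [v is marked at level t+1]
                Toggle(t+1, v); return
```

*Figure 1: Propagating a change of one mark. Brackets denote truth values, and $m_t$ is evaluated after the flip.*

**Lemma 4.4.** *Apart from its recursive call and any split or merge, Toggle takes $O(\log\min\{n,k\})$ time.*

*Proof.* We use two queries on the level-$t$ entries. The first finds the $j$th marked entry before or after a given entry, for $j\le k+1$. The second finds the shallowest entry between two given entries. Within a local tree, each takes a constant number of walks up and down, guided by the stored counts or minima.

These queries give $f$ and $v$. They also test whether $m_t(v)\ge c$ for $c\in\{k,k+1\}$. Indeed, by Fact 2.1 and closure, this holds exactly when the $c$th marked entries before and after $v$ both exist and $v$ is the shallowest entry between them.

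All these queries stay within $2k+2$ marked entries of $e$. If level $t+1$ has more than one node, then by Lemma 3.3 each has at least $k-1$ marked entries after the flip. The queries therefore involve only $O(1)$ consecutive local trees, which we reach through the links of level $t+1$.

Finally, $v$ is a pivot at level $t+1$ exactly when it is the first entry of its local tree. In that case its mark at level $t+1$ is stored in the record just above that tree. ∎

To insert a new key $x$ into a nonempty core, we find the level-0 node $(u,v)$ and the key $y$ of Lemma 4.3. Because $y$ maximizes the LCP length, the new gap $g$ represents the longest common prefix of $x$ and $y$, and it lies between them. We keep the old record for $(u,g)$ and insert an unmarked record for $(g,v)$ after it. We assign $x$ and $y$ to these two records in order, and call Toggle$(0,g)$.

To delete $x$ from a core with at least two keys, let $g$ be the deeper endpoint of its level-0 node. This gap is the parent of $x$ in the Patricia trie. We call Toggle$(0,g)$ and then remove the record of $g$, assigning the surviving key to the preceding record. Since $g\notin P_1$, no B-tree node above level 0 begins at $g$. Updates between zero keys and one key are trivial.

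Lemma 3.5 describes the difference between the two states in either direction, and the candidates $f$ do not depend on whether $e$ itself is marked. Each call of Toggle therefore finds the one gap, if any, whose status changes at the next level. By induction on $t$, the procedure ends with the correct pivots and marks.

A split at $v$ splits one local tree, creates an unmarked record for $v$ at level $t+1$, and inserts that record into the parent's local tree. If there is no parent, it creates a new root. The parent's left endpoint and mark are unchanged, so nothing above it changes. A merge reverses these steps. Every label sequence involved is a contiguous part of a level for the old or the new set, and hence is admissible.

An update thus consists of one search, at most $h$ calls of Toggle, and $O(1)$ operations from Lemma 2.3. By (2), the calls of Toggle take $O(\log n)$ time together. Since $k=w^2$, we obtain the following.

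**Lemma 4.5.** *After the search, a core is updated in $O(\log n+\log^* w\cdot\log\min\{n,w\})$ worst-case time.*

### Keys of Any Length.

We append a terminator to each key and use a fixed-length, order-preserving binary code for the symbols. We regard the result as padded with zeros and divide it into ***chunks*** of $w^2$ bits, that is, of $w$ words.

The gap-trie is the compacted trie of the keys over the alphabet of chunks. Its leaves are doubly linked in order. Each node stores its depth and pointers to the smallest and largest keys below it. Each internal node also holds a core on the chunks that distinguish its children. Chunks are never copied: a level-0 record points to the corresponding child, and the chunk is read from that child's smallest key. The structure is determined by the key set and has $O(n)$ records.

On reaching a node, a search compares $x$ with the node's smallest key, from the current position up to the node's depth. A mismatch places $x$ just before or just after all keys of the node. Otherwise, we search the core for the next chunk of $x$. Either we find the child to visit next, or we find an adjacent child, whose smallest or largest key is a neighbor of $x$. No scan goes past the terminator of $x$, since matching it shows that $x$ is stored.

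Every core search except the last matches $w$ whole words of $x$. As $\log n\le w$, these searches take $O(\ell/\alpha)$ time in total, and the last takes $O(\ell/\alpha+\log n)$ time. For a prefix search, we locate $x$ followed by a symbol smaller than all others and $x$ followed by a symbol larger than all others. The answer is the part of the leaf list between these two positions.

An insertion either adds a chunk to one core or creates one trie node with a two-key core. A deletion reverses one of these changes. We then adjust the leaf list and refresh the smallest and largest keys along the search path, from the bottom up. This takes $O(\log n)$ time per trie node, which is paid for as in the search. Lemma 4.5 is used at most once, and Theorem 4.1 follows.

## 5 Dependence on the Word Size

The extra term in Theorem 4.1 matters only when $n$ is small compared with $w$. For trees such as ours, some term of this kind is necessary. The proof combines the shifting idea behind the lower bounds of [2, 22] with the coloring argument of Linial [15].

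**Theorem 5.1.** *Consider a uniquely represented dictionary for $w$-bit keys whose records are the nodes of an ordered tree, with the keys at its leaves in sorted order. Other pointers between the records are allowed. Let $w$ be sufficiently large, let $n=\lfloor(\log^* w)/2\rfloor$, and suppose that the trees for $n$ keys have degree at most $D$ and height at most $H$. Then some update on a set of at most $n$ keys creates or modifies at least $n/(2DH)$ records.*

*Proof.* Color each increasing $n$-tuple of keys by the shape of its tree, with unary nodes suppressed. There are at most $16^n$ colors. We claim that for some $a_1<\dots<a_{n+1}$, the sets $S=\{a_1,\dots,a_n\}$ and $S'=\{a_2,\dots,a_{n+1}\}$ have the same color.

Suppose that tuples shifted in this way always have different colors. Color each $(n-1)$-tuple by the set of colors of its extensions on the right. Shifted tuples again differ, since the color of $(a_1,\dots,a_n)$ belongs to the set for $(a_1,\dots,a_{n-1})$ but not to the set for $(a_2,\dots,a_n)$. After $n-1$ such steps, all $2^w$ keys have distinct colors. Each step exponentiates the number of colors, so $\log^* w\le n+O(\log^* n)$, a contradiction.

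Call a node *low* if it has at least two children and none of its proper descendants does. Every branching node lies on a path from the root to a low node, so there are at least $n/(DH)$ low nodes. Their subtrees cover disjoint intervals of leaf positions, each of length at least two.

A low node covering positions $[i,j]$ in the tree of $S'$ has the keys $a_{i+1},\dots,a_{j+1}$. A low node with those keys in the tree of $S$ would cover $[i+1,j+1]$. This is impossible, because the two trees have the same shape and the two intervals overlap. Deleting $a_1$ and inserting $a_{n+1}$ must therefore create or modify a record in the subtree of every low node of the tree of $S'$. One of the two updates does at least half of this work. ∎

For $D=O(1)$ and $H=O(\log n)$, this bound is $\Omega(\log^* w/\log\log^* w)$, which is $\omega(\log n)$ for this value of $n$.

## 6 Future Work

For trees of the kind in Theorem 5.1 with constant degree and logarithmic height, the best additive term in the update time lies between $\Omega(\log^* w/\log\log^* w)$ and $O(\log^* w\cdot\log w)$. We have not closed this gap. Our factor of $\log w$ comes from the long paths that Lemma 3.4 permits in the Patricia trie.

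It is also open whether the same time bounds can be achieved deterministically with canonical memory addresses. Finally, Theorem 3.1 may be a starting point for a deterministic, uniquely represented version of the string B-tree [9] in external memory.

## Appendix A: Related Prior Work

Deterministic unique representation was studied by Snyder [22], by Sundar and Tarjan [23], and by Andersson and Ottmann [2], who obtained a tight bound of $\Theta(n^{1/3})$ in their model. Our result does not conflict with these bounds, because the shape of a gap-trie depends on the bits of the keys.

Treaps [20], zip trees [12, 24], B-treaps [11], and history-independent partitioning [5] all rely on randomness. So does the hashing of Blelloch and Golovin [6], which additionally makes memory addresses canonical. Exponential search trees [3] are deterministic and have a better dependence on $n$ than gap-tries, but they are not uniquely represented.

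Several of our ingredients have earlier sources:

* Short prefixes serve as separators in prefix B-trees [4].
* Selecting trie nodes by thresholds on counts appears, for example, in the q-digest [21].
* Reducing long strings to a trie of dictionaries on fixed-length pieces is standard; see [3].
* Cascading splits can be avoided by scheduling them over time [10], although the resulting shape depends on history.
* The local trees follow [1, 17]. Those works label nodes with signatures issued as the computation proceeds, whereas we use minimum LCP lengths, which depend only on the current set.

The new ingredient is the two-threshold recurrence (1), which prevents cascades while remaining a function of the stored set.

## Appendix B: Omitted Proof for Local Trees

*Proof of Lemma 2.3.* We build the tree in rows, each doubly linked. Row 0 consists of the entries. A row of at least two nodes is partitioned into blocks, and each block receives a parent labeled with the minimum label in the block. Adjacent nodes of a row have different labels, since the entries below the two of them have a unique minimum.

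**The partition rule.** Give each node a temporary color equal to its label plus one. In one round of coin tossing [7], a node of color $a$ takes the new color $2i+a_i$. Here $i$ is the index of the most significant bit in which $a$ differs from the color of the node's left neighbor, and $a_i$ is that bit of $a$. The first node of the row uses $i=0$.

Adjacent colors stay different, because neighbors that choose the same index have different bits there. A round reduces $C$ colors to $2\lceil\log_2 C\rceil$. After a fixed number $\rho=O(\log^* w)$ of rounds, with $\rho\ge2$, at most six colors remain.

We start a block at the first node, and at every local minimum of the colors other than the first, second, and last nodes. Every block has at least two nodes. A stretch without an interior local minimum rises and then falls, and so has at most 11 nodes. Hence every block has at most 12 nodes. This proves the first property, and shows that there are $O(\log m)$ rows.

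Whether a block starts at a node depends only on the labels and row ends within distance $r=\rho+2$. We can evaluate the rule at $O(r)$ consecutive nodes in $O(r)$ time, as follows. We perform two rounds directly, after which each color has $O(\log\log\log w)$ bits. The remaining decision depends on a window of $2r+1$ colors or blanks, which has $o(\log w)$ bits. Its truth table thus fits in $O(1)$ words, and it is the table assumed in Section 2. We slide the window along the row in constant time per node.

**Locality.** Suppose that two admissible sequences share a prefix $Q$. We claim that each row of their trees begins with a common run of identical subtrees within $Q$, after which each tree has at most $r+12$ nodes containing an entry of $Q$. A row that does not exist is regarded as empty.

The claim is clear for row 0. Suppose that it holds for some row, with a common run of $p$ nodes. The block starts agree in the first $p-r$ positions, so the blocks preceding the last of these starts are common to both trees. They cover all but at most $r+12$ of the $p$ nodes. If $p\le r$, the same bound holds with no common blocks.

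At most $2(r+12)$ nodes meeting $Q$ remain in either row, and they begin at a block boundary. Since blocks have at least two nodes, these nodes have at most $r+12$ parents. This proves the claim, and the same argument applies to common suffixes.

**Operations.** In each operation, a new sequence consists of a prefix of an old sequence, at most one new entry, and a suffix of an old sequence, where any part may be empty. By the claim, each row loses and gains only $O(r)$ nodes, all next to the seam.

We process the rows from the bottom up. In each, we evaluate the partition rule near the seam, replace the affected parents, and compute their fields from their children. This takes $O(r)$ time per row and $O(\log^* w\cdot\log m)$ time in total. ∎
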